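# An ergodic theorem and a law of the iterated logarithm for Kaplan–Meier integrals under i.i.d. censoring, with an application to relative error regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kaplan–Meier weights when the censoring times are i.i.d. and independent of the lifetimes and covariates, which may themselves be arbitrarily dependent. Two maximal inequalities compare these weights with the true inverse probability weights at all sample sizes simultaneously. They yield three strong laws, with no mixing assumption and no positive lower bound on the censoring survival function. First, the Stute–Wang strong law extends to every stationary sequence under integrability alone. Second, the difference between a Kaplan–Meier integral and its complete-data counterpart obeys the Marcinkiewicz–Zygmund rates under the corresponding weighted moments. Third, for ergodic sequences with a finite weighted second moment, this difference obeys an exact law of the iterated logarithm. For independent data and under a weighted moment condition, we also obtain an iterated logarithm rate for functional relative error regression with possibly unbounded lifetimes.

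**Keywords:** Censoring · Ergodic theorem · Functional data analysis · Maximal inequality · Relative error regression.

**Mathematics Subject Classification:** Primary 62N01, 60F15 · Secondary 62G08, 60G10.

## 1. Introduction

Many estimators for censored responses divide each uncensored observation by the Kaplan–Meier estimate of its probability of escaping censoring. The functional relative error estimator of Mechab et al. (2019), which builds on Park and Stefanski (1998) and Demongeot et al. (2016), is of this kind. Its analysis has two steps. One first studies a pseudo-estimator that uses the true probabilities. One then shows that estimating them is almost surely harmless.

Mechab et al. (2019) introduce their model for a strictly stationary process. Their second step, Lemma 3.4, nevertheless relies on independent, bounded lifetimes and on a censoring survival function that is positive at their upper endpoint. This excludes exponential, Weibull and lognormal lifetimes. It also leaves a basic question: do the classical strong laws survive the estimation of the weights when the lifetimes are merely stationary?

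For independent data, Stute and Wang (1993) proved the strong law for every integrable function, and Stute (1993) added covariates. Their reverse supermartingale argument depends on exchangeability. Stute (1995) and Akritas (2000) obtained central limit theorems, and Sánchez Sellero et al. (2005) gave uniform representations. Almost sure rates for the product-limit curve are due to Földes and Rejtő (1981), Csörgő (1996) and Giné and Guillou (1999). Bounds at a fixed sample size appear in Zhou (1991), Bitouzé et al. (1999) and Goldberg (2019).

For dependent data, Ying and Wei (1994), Cai (1998) and Anevski (2016) treat the survival curve under mixing or other specific dependence conditions. To our knowledge, no analogue of Birkhoff's theorem is available for Kaplan–Meier integrals.

We prove this analogue for i.i.d. censoring, together with analogues of the Marcinkiewicz–Zygmund and Hartman–Wintner theorems. The moment conditions are those that the classical theorems impose when the censoring law is known. The main difficulty is that a new observation can change every earlier weight, so Kaplan–Meier integrals are not partial sums. We show that the relative error of each weight is controlled, at all sample sizes at once, by the number of subjects still at risk. A second order version of this bound gives an inequality of Kolmogorov's type.

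Section 2 describes the model. Section 3 states the results, Section 4 gives examples and Section 5 concludes. All proofs are in the appendix.

## 2. Description of the Model and Estimators

### 2.1 Kaplan–Meier weights and integrals

Let $Z_i=(X_i,Y_i)$, $i\ge1$, where $X_i$ lies in a measurable space and $Y_i$ is a real lifetime. Let $\mathcal Z$ be the $\sigma$-field generated by the whole sequence. We observe $X_i$, $T_i=Y_i\wedge C_i$ and $\delta_i=\mathbf 1\{Y_i\le C_i\}$. Throughout we assume:

**(H0)** The $C_i$ are i.i.d., with an arbitrary distribution function $G$, and are independent of $\mathcal Z$.

Put $\bar G=1-G$ and $p(y)=\mathrm P(C_1\ge y)$. Let $\bar G_n$ be the Kaplan–Meier estimator of $\bar G$, with deaths preceding censorings in case of ties. The estimated and true weights are

$$W_{i,n}=\frac{\delta_i}{\bar G_n(T_i-)},\qquad \widetilde W_i=\frac{\delta_i}{p(Y_i)},$$

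and both are zero when $\delta_i=0$. The Kaplan–Meier integral and the complete-data average are

$$\widehat P_nf=\frac1n\sum_{i\le n}W_{i,n}f(Z_i),\qquad P_nf=\frac1n\sum_{i\le n}f(Z_i).$$

Lifetimes with $p(Y)=0$ are never observed. We therefore always take $f$ real, measurable and equal to zero on $\{p(y)=0\}$. Define

$$m_\nu(f)=\mathrm E|\widetilde W_1f(Z_1)|^\nu=\mathrm E\big[|f(Z_1)|^\nu p(Y_1)^{1-\nu}\big],$$

so that $m_1(f)=\mathrm E|f(Z_1)|$.

Let $R_{i,n}=\#\{j\le n:T_j\ge T_i\}$. Among any $k$ indices not exceeding $n$, one has $R_{i,n}\ge k$. Hence, for nonincreasing $\chi$ and $J\subset\{1,\dots,n\}$,

$$\sum_{i\in J}\chi(R_{i,n})\le\sum_{k\le|J|}\chi(k).\tag{1}$$

### 2.2 The relative error estimator

Suppose that $X$ lies in a semi-metric space $(\mathcal F,d)$ and that $Y>0$. The predictor minimizing the mean squared relative error is $r=g_1/g_2$, where $g_l(x)=\mathrm E[Y^{-l}\mid X=x]$. The estimator of Mechab et al. (2019) is

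$$\widehat r_n(x)=\frac{\sum_{i\le n}W_{i,n}T_i^{-1}K(d(x,X_i)/h_n)}{\sum_{i\le n}W_{i,n}T_i^{-2}K(d(x,X_i)/h_n)}.$$

### 2.3 Reduction to exponential censoring

We may assume that $C_j=Q(C_j^*)$, where the $C_j^*$ are i.i.d. standard exponential, independent of $\mathcal Z$, and $Q(s)=\inf\{u:\bar G(u)\le e^{-s}\}$. Put $y_j=-\log p(Y_j)\in[0,\infty]$. Almost surely, $C_j\ge Y_k$ if and only if $C_j^*\ge y_k$.

Suppose $\delta_i=1$. Let $z_1<\dots<z_k=Y_i$ be the distinct lifetimes in the sample up to $Y_i$, and let $z_0=-\infty$. Telescoping gives

$$\bar G_n(Y_i-)=\prod_{l\le k}\frac{\#\{j\le n:Y_j\ge z_l,\ C_j\ge z_l\}}{\#\{j\le n:Y_j\ge z_l,\ C_j\ge z_{l-1}\}}.$$

A factor with $p(z_l)=p(z_{l-1})$ equals one almost surely. Thus replacing $(Y_j,C_j)$ by $(y_j,C_j^*)$ leaves the weights unchanged, and can only increase $R_{i,n}$ when $\delta_i=1$.

Given $\mathcal Z$, the sequence $(y_j)$ is deterministic. For any such sequence and $n\ge0$, define

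$$R_n(s)=\sum_{j\le n}\mathbf 1\{y_j\wedge C_j^*\ge s\},\qquad \mu_n(s)=\mathrm ER_n(s)=e^{-s}\#\{j\le n:y_j\ge s\},$$

$$\Pi_j(s)=\mathbf 1\{C_j^*\le s,\ C_j^*<y_j\},\qquad M_j(s)=\Pi_j(s)-s\wedge C_j^*\wedge y_j.$$

Write $\bar\Pi_n$ and $\bar M_n$ for their sums over $j\le n$. The $M_j$ are independent and centered, and $\mu_n(s)\ge e^{t-s}\mu_n(t)$ for $s\le t$. For fixed $t<\infty$, put

$$w_n(t)=\exp\int_0^t\log(1+1/R_n)\,d\bar\Pi_n,\qquad \rho_n=e^{-t}w_n(t).$$

When $y_i<\infty$, a subscript $(i,n)$ on such a quantity means that we delete observation $i$, take $t=y_i$, and use the remaining observations of index at most $n$. The result does not involve $C_i^*$, and

$$W_{i,n}=\widetilde W_i\,\rho_{i,n}.\tag{2}$$

## 3. Assumptions and Main Results

The letter $c$ denotes a constant that may change from line to line. In Section 3.1 it is absolute. Put

$$L(u)=\log\log(u+16),\qquad \psi(u)=\sqrt u+u.$$

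Then $L\ge1$, and $L(u)/\sqrt u$ is decreasing.

### 3.1 Maximal inequalities

In this subsection nothing is assumed about the law of $(Z_i)$.

**Theorem 3.1.** *Under (H0), there are random variables $\gamma_i\ge0$ with $\mathrm P(\gamma_i>x\mid\mathcal Z,\delta_i)\le e^{-x}$ such that, almost surely, for all $n\ge i\ge1$,*

$$|W_{i,n}-\widetilde W_i|\le c\,\widetilde W_i\;\psi\!\left(\frac{\gamma_i+L(R_{i,n})}{R_{i,n}}\right).\tag{3}$$

**Theorem 3.2.** *Under (H0), let $f_1,\dots,f_N$ be $\mathcal Z$-measurable real variables, with $f_i=0$ when $p(Y_i)=0$. Then*

$$\mathrm E\Big[\max_{n\le N}\Big|\sum_{i\le n}(W_{i,n}-1)f_i\Big|^2\ \Big|\ \mathcal Z\Big]\le c\sum_{i\le N}\frac{f_i^2}{p(Y_i)}.$$

The proofs rest on four lemmas. The first is a form of the standard chaining bound for monotone processes; compare Pollard (1990). In the other three, $(y_j)$ is any deterministic sequence.

**Lemma 3.3.** *Let $\Phi_1,\dots,\Phi_N$ be independent integrable random functions on $\{0,\dots,u_0\}$, vanishing at $0$. Let $S_j=\max|\Phi_j|$, let $V_j$ be the total variation of $\Phi_j$, and put*

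$$\Xi=\max_{k,u}\Big|\sum_{j\le k}\{\Phi_j(u)-\mathrm E\Phi_j(u)\}\Big|.$$

*Let $\zeta$ be an independent standard normal variable. For every convex nondecreasing $\varphi\ge0$,*

$$\mathrm E\varphi(\Xi)\le c\,\mathrm E\varphi\Big(c|\zeta|\big(\textstyle\sum_jS_jV_j\big)^{1/2}\Big).\tag{4}$$

*If $V_j\le\omega$ and $\sum_j\mathrm EV_j^2\le v$, then*

$$\|\Xi\|_q\le c(\sqrt{qv}+q\omega),\qquad q\ge2.\tag{5}$$

**Lemma 3.4.** *Let $q\ge2$ be an integer, $b_n=\mu_n+q$ and $H\ge q/3$. Suppose that*

$$b_{n_0}(s)\ge He^{t-s},\qquad 0\le s\le t.\tag{6}$$

*Then $A_n(t)=\int_0^t(R_n+q)^{-1}d\bar\Pi_n$ satisfies*

$$\Big\|\sup_{n\ge n_0}\Big|A_n(t)-\int_0^t\frac{\mu_n}{b_n}\,ds\Big|\Big\|_q\le c\sqrt{q/H}.$$

**Lemma 3.5.** *Put $\ell_n=\mathbf 1\{\mu_n(t)\ge1\}\int_0^t(\mu_n+2)^{-1}d\bar M_n$ and*

$$\Gamma=\sup_{n\ge0}\,(R_n(t)+1)^{13/25}|\rho_n-1-\ell_n|.$$

*Then $\|\Gamma\|_{5/2}\le c$.*

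**Lemma 3.6.** *Let $f_1,\dots,f_N$ be numbers, with $f_i=0$ when $y_i=\infty$. Put $a_i=\widetilde W_if_i$, $s_r=\sum_i\mathrm E|a_i|^r$ and $U=\max_{n\le N}|\sum_{i\le n}a_i\ell_{i,n}|$. Then $\mathrm EU^2\le cs_2$. Moreover, for positive $v\ge s_2$ and $x\ge1$,*

$$\mathrm P(U>c\sqrt{xv})\le c(e^{-x}+s_4/v^2).$$

### 3.2 Strong laws without mixing

**Theorem 3.7.** *Assume (H0), $1\le\nu<2$ and $m_\nu(f)<\infty$.*

*(i) If the $Z_i$ are identically distributed, with any dependence, then almost surely*

$$\sum_{i\le n}|W_{i,n}-\widetilde W_i|\,|f(Z_i)|=o(n^{1/\nu}).$$

*(ii) If $(Z_i)$ is strictly stationary, then $\widehat P_nf-P_nf=o(n^{1/\nu-1})$ almost surely. In particular, $\mathrm E|f(Z_1)|<\infty$ implies*

$$\widehat P_nf\longrightarrow\mathrm E[f(Z_1)\mid\mathcal I]\quad\text{almost surely},$$

*where $\mathcal I$ is the invariant $\sigma$-field of $(Z_i)$.*

**Theorem 3.8.** *Assume (H0), that $(Z_i)$ is strictly stationary and ergodic, and that $m_2(f)<\infty$. Then, for either sign, almost surely*

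$$\limsup_{n\to\infty}\ \pm\sqrt{\frac n{2\log\log n}}\,(\widehat P_nf-P_nf)=\sigma(f),$$

*where*

$$\sigma^2(f)=\int_{\{\bar G>0\}}\mathrm P(Y_1>u)\operatorname{Var}\big(f(Z_1)\mid Y_1>u\big)\,d\frac1{\bar G(u)}.$$

**Remark 1.** Integrability cannot be dropped. For an ergodic sequence and $f\ge0$ with infinite mean, truncation gives $\widehat P_nf\to\infty$. The rates are centered at $P_nf$ because ergodic averages can converge arbitrarily slowly (Krengel, 1978). Theorem 3.8 shows that the almost sure size of the error added by censoring depends only on $G$ and the marginal law of $Z_1$.

### 3.3 Relative error regression

Fix $x\in\mathcal F$ and consider the following assumptions.

**(H1)** The $Z_i$ are i.i.d., $Y>0$ and $p(Y)>0$ almost surely, and $\phi_x(h)=\mathrm P(d(x,X)<h)>0$ for $h>0$.

**(H2)** $g_2(x)>0$, and for some $\alpha>0$, $|g_l(x')-g_l(x)|\le c\,d(x,x')^\alpha$ near $x$, for $l=1,2$.

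**(H3)** $K$ has bounded variation, is bounded below by a positive constant on $[0,1)$, and vanishes elsewhere.

**(H4)** $h_n$ decreases to $0$, $n\phi_x(h_n)$ is nondecreasing, and $\liminf n\phi_x(h_n)/\log n>0$.

**(H5)** For some $\nu>4$, $\mathrm E[Y^{-l\nu}p(Y)^{1-\nu}\mid X=x']$ is bounded near $x$, for $l=1,2$.

**Theorem 3.9.** *Under (H0)–(H5), almost surely,*

$$|\widehat r_n(x)-r(x)|=O(h_n^\alpha)+O\left(\sqrt{\frac{\log\log n}{n\phi_x(h_n)}}\right).$$

**Remark 2.** Condition (H5) replaces the endpoint condition and the inverse moments of all orders in Mechab et al. (2019). Their factor $\log n$ becomes $\log\log n$. We add bounded variation of $K$ and the monotonicity in (H4), and our convergence is almost sure rather than almost complete.

## 4. Examples

### 4.1 Sharpness of Theorem 3.1

Let all lifetimes be equal, with $p=p(Y_1)\in(0,1)$. On $\{\delta_1=1\}$ we have $W_{1,n}/\widetilde W_1=np/R_{1,n}$. The law of the iterated logarithm for Bernoulli sums shows that $L$ has the right order in (3).

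While $R_{1,n}=1$, the ratio climbs to $p$ times a geometric variable. As $p\to0$, this maximum tends in law to a standard exponential variable. So the linear term in $\psi$ and the exponential tail of $\gamma_i$ also have the right joint order.

### 4.2 The Kaplan–Meier mean

Let $(Y_i)$ be any stationary ergodic sequence with standard exponential marginal. Take $\bar G(y)=e^{-\lambda y}$ and $f(x,y)=y$. Then $m_\nu(f)<\infty$ exactly when $\lambda(\nu-1)<1$.

The Kaplan–Meier mean is therefore strongly consistent for every $\lambda>0$. For $\lambda<1$, Theorem 3.8 holds with $\sigma^2=\lambda/(1-\lambda)$. This is the whole range in which $\sigma$ is finite.

### 4.3 Unbounded lifetimes in relative error regression

Suppose that $\bar G(y)\ge c(1+y)^{-b}$ with $b<4/3$, and that $\mathrm E[Y^{-9}\mid X]$ is bounded near $x$. Choose $\nu\in(4,9/2]$ with $b(\nu-1)\le\nu$. Then $Y^{-l\nu}p(Y)^{1-\nu}\le c(1+Y^{-9})$. Hence (H5) holds with no restriction on the right tail of $Y$, even if the classical regression function is infinite.

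## 5. Concluding Remarks

Under i.i.d. censoring, estimating the weights preserves the three classical strong laws, without mixing and without extra moments. Theorems 3.1 and 3.2 hold conditionally on the lifetimes and covariates, so they also apply to fixed designs and nonstationary data. We have not computed their constants. Dependent censoring times and censoring that depends on the covariates are not covered.

## Appendix

By monotone convergence, suprema over $n$ may be restricted to finite ranges. Before applying Lemma 3.3 we prefix the value zero to each function. We use four facts.

First, for independent variables $0\le\eta_j\le\omega$, we have $\mathrm E\exp(\sum\eta_j/\omega)\le\exp(2\sum\mathrm E\eta_j/\omega)$. Hence

$$\Big\|\sum\eta_j\Big\|_q\le c\Big(\sum\mathrm E\eta_j+q\omega\Big),\qquad q\ge1.\tag{7}$$

Second, for deterministic $\theta\ge0$ and $r\ge1$,

$$\mathrm E\Big(\int\theta\,|dM_j|\Big)^r\le(1+r)^r\,\mathrm E\int\theta^r\,d\Pi_j.\tag{8}$$

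Indeed, $\Psi=\int_0^{C_j^*\wedge y_j}\theta\,ds$ satisfies $\mathrm E\Psi^r=r\,\mathrm E[\Psi^{r-1}\int\theta\,d\Pi_j]$, and Hölder's inequality applies.

Third, let $b_n=\mu_n+q$ satisfy (6), with any $q\ge0$ and $H>0$. For $\lambda>0$,

$$\sum_j\mathrm E\int_0^tb_{j\vee n_0}^{-1-\lambda}\,d\Pi_j\le(1+\lambda^{-1})\int_0^tb_{n_0}^{-\lambda}\,ds\le c_\lambda H^{-\lambda}.\tag{9}$$

This follows from $\mathrm E\,d\Pi_j=(b_j-b_{j-1})\,ds$, by comparing the sum over $j>n_0$ with an integral.

Fourth, we use the decoupling inequality of de la Peña (1992). Let $(\eta_i)$ be independent, with an independent copy $(\eta_i')$. For integrable kernels $k_{ij}$ with values in a finite-dimensional normed space, and convex nondecreasing $\varphi\geq 0$,

$$\mathrm E\varphi\Big(\Big\|\sum_{i\ne j}k_{ij}(\eta_i,\eta_j)\Big\|\Big)\le\mathrm E\varphi\Big(c\Big\|\sum_{i\ne j}k_{ij}(\eta_i',\eta_j)\Big\|\Big),\tag{10}$$

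where $c$ is absolute.

**Proof of Lemma 3.3.** By symmetrization, $\mathrm E\varphi(\Xi)\le\mathrm E\varphi(2\Xi')$, where $\Xi'=\max_{k,u}|\sum_{j\le k}\epsilon_j\Phi_j(u)|$ and the $\epsilon_j$ are independent signs.

Condition on the $\Phi_j$ and put $D=\sum S_jV_j$. Let $\theta(u)$ be the sum over $j$ of $2S_j$ times the variation of $\Phi_j$ up to $u$. Then $0\le\theta\le2D$ and

$$\sum_j\{\Phi_j(u)-\Phi_j(u')\}^2\le|\theta(u)-\theta(u')|.$$

The Euclidean covering numbers are therefore at most $1+2D/\varepsilon^2$. Sub-Gaussian chaining (van der Vaart and Wellner, 1996, Section 2.2) and Lévy's inequality bound the conditional probability of $\Xi'>z$ by $c\exp\{-z^2/(cD)\}$. This proves (4). Inequality (5) follows from (4), $S_j\le V_j$ and (7). ∎

**Proof of Lemma 3.4.** For $s\le t$, define

$$\Theta_1(s)=\sup_{n\ge n_0}\frac{|R_n-\mu_n|+q}{b_n^{3/4}},\qquad\Theta_2(s)=\sup_{n\ge n_0}\frac{b_n}{R_n+q}.$$

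Let $\beta$ run through the values $2^kb_{n_0}(s)$, $k\ge0$, all of which are at least $q\vee H$. Put $\Delta_\beta=\sup\{|R_n-\mu_n|:b_n\le2\beta\}$. By (5), $\|\Delta_\beta\|_{rq}\le c_r\sqrt{q\beta}$ for $r\ge1$.

If $|R_n-\mu_n|\le b_n/2$, then $b_n/(R_n+q)\le2$. Otherwise this ratio is at most $b_n/q\le16|R_n-\mu_n|^4/(qb_n^3)$. Consequently

$$\Theta_1\le\sum_\beta\frac{\Delta_\beta+q}{\beta^{3/4}},\qquad\Theta_2\le2+16\sum_\beta\frac{\Delta_\beta^4}{q\beta^3},$$

and so

$$\|\Theta_1(s)\|_{rq}\le c_r\sqrt q\,H^{-1/4},\qquad\|\Theta_2(s)\|_{rq}\le c_r.\tag{11}$$

Replacing at most $q$ of the $C_j^*$ by independent copies changes each $R_n(s)$ by at most $q$. It thus changes $\Theta_1$ and $\Theta_2$ by factors of at most two. Hence (11) also holds conditionally on any $q$ of the $C_j^*$, even at a point $s\le t$ that depends on them.

Now write the quantity to be bounded as

$$\int_0^t\frac{d\bar\Pi_n-\mu_n\,ds}{b_n}+\int_0^t\frac{\mu_n-R_n}{(R_n+q)b_n}\,d\bar\Pi_n=I_n+I_n'.$$

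Put $B_j=\int_0^tb_{j\vee n_0}^{-1}d\Pi_j\le1/H$. On $n\ge n_0$, the function $n\mapsto\mathbf 1\{j\le n\}\int_0^tb_n^{-1}d\Pi_j$ has variation at most $2B_j$. By (9), $\sum\mathrm EB_j^2\le c/H$. So (5) gives $\|\sup|I_n|\|_q\le c\sqrt{q/H}$.

Next, $\sup|I_n'|\le\sum_j(\Theta_1\Theta_2)(C_j^*)B_j^{5/4}$. Expand the $q$th power of this sum. In each term, condition on the variables $C_j^*$ whose indices occur, and apply Hölder's inequality and (11). With (7) and (9), this gives

$$\|\sup|I_n'|\|_q\le c\sqrt q\,H^{-1/4}\Big\|\sum_jB_j^{5/4}\Big\|_q\le c\sqrt q\,H^{-1/4}(H^{-1/4}+qH^{-5/4})\le c\sqrt{q/H}.\qquad∎$$

**Proof of Theorem 3.1.** Fix $(y_j)$ and $t$, and abbreviate $R=R_n(t)+1$. We show that, for each integer $q\ge2$, with probability at least $1-ce^{-q}$,

$$|\rho_n-1|\le c\,\psi\{(q+L(R))/R\}\quad\text{for all }n\ge0.\tag{12}$$

At the censoring times before $t$, the process $R_n$ takes distinct integer values that are at least $R$. Also

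$$0\le\log\Big(1+\frac1k\Big)-\frac1{k+q}\le\log\Big(1+\frac1k\Big)-\log\Big(1+\frac1{k+q}\Big).$$

Summing over $k\ge R$ gives

$$0\le\log w_n(t)-A_n(t)\le\log(1+q/R).\tag{13}$$

Similarly, for fixed $t'\le t$, telescoping gives $w_n(t)R\le w_n(t')(R_n(t')+1)$ almost surely. Thus

$$w_n(t)R\le e^{A_n(t')}\{R_n(t')+1+q\}.\tag{14}$$

Let $c_0$ be a large absolute constant.

*Sample sizes with $\mu_n(t)\ge c_0q$.* For $k\ge0$, put $H_k=2^kc_0q$ and $q_k=q+\lceil2\log(k+1)\rceil\le H_k/c_0$. Consider the $n$ with $H_k\le\mu_n(t)<2H_k$. The first of them satisfies (6) with $H=H_k$.

Apply Lemma 3.4, (5) and Markov's inequality, with $q_k$ in place of $q$. Outside an event of probability $2e^{-q_k}$, all these $n$ satisfy

$$\Big|A_n(t)-\int_0^t\frac{\mu_n}{b_n}\,ds\Big|\le c\sqrt{q_k/H_k},\qquad|R_n(t)-\mu_n(t)|\le c\sqrt{q_kH_k}.$$

For large $c_0$, the second bound gives $H_k/2\le R\le3H_k$. Moreover, $0\le t-\int_0^t\mu_n/b_n\,ds\le q_k/H_k$. By (13), $|\log\rho_n|\le c\sqrt{q_k/H_k}\le1$.

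Since $2^k\le R$, we have $q_k\le q+cL(R)$, which gives the bound in (12). The exceptional probabilities sum to at most $ce^{-q}$.

*Sample sizes with $\mu_n(t)<c_0q$.* Put $t_k=t-k$. Assign $n$ to the largest integer $k\in[0,t]$ with $\mu_n(t_k)<c_0q$. Then either $t_k<1$ or $\mu_n(t_k-1)\ge q$. In both cases,

$$b_n(s)\ge(q/e)e^{t_k-s},\qquad0\le s\le t_k.$$

By Lemma 3.4, all $n$ assigned to $k$ satisfy $A_n(t_k)\le t_k+F_k$, where $\|F_k\|_q\le c$. By (7), the variable $F_k'=q^{-1}\sup\{R_n(t_k):\mu_n(t_k)<c_0q\}$ also satisfies $\|F_k'\|_q\le c$.

Markov's inequality gives $F_k+F_k'\le c(k+1)^{3/4}$ for all $k$, outside an event of probability $e^{-q}\sum_k(k+1)^{-3/2}$. Then (14) yields

$$\rho_nR\le cq\,(k+1)^{3/4}\exp\{c(k+1)^{3/4}-k\}\le cq.$$

The bound on $F_0'$ gives $R\le cq$ as well. Hence $|\rho_n-1|\le cq/R$, and (12) is proved.

Let $q^*$ be the least integer $q\ge2$ for which (12) holds. Put $\gamma=(q^*-c_1)_+$, with $c_1$ a large absolute constant. Then $\mathrm P(\gamma>x)\le e^{-x}$. Since $L\ge1$, for all $n$,

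$$|\rho_n-1|\le c\,\psi\{(\gamma+L(R))/R\}\le c(1+\gamma)L(R)/\sqrt R.\tag{15}$$

Apply this given $\mathcal Z$, with observation $i$ deleted and $t=y_i$. Set $\gamma_i=0$ if $y_i=\infty$. The resulting $\gamma_i$ does not involve $C_i^*$, and $R\ge R_{i,n}$ when $\delta_i=1$. Now (2) gives (3). ∎

**Proof of Lemma 3.5.** Take $q=2$ and again write $R=R_n(t)+1$. Over the $n$ with $\mu_n(t)<1$, both $\sup R$ and $\sup|\rho_n-1|$ have bounded moments of every order, by (7) and (15).

For $H=1,2,4,\dots$, consider the $n$ with $H\le\mu_n(t)<2H$, and let $n_0$ be the first. Suprema below are over this group. The variables $\sup R/H$ and $\sup H/R$ have bounded moments of every order, by (7) and (11). Hence (15) gives

$$\|\sup|\rho_n-1|\|_r\le c_rL(H)H^{-1/2}.$$

The $j$th summand of $\ell_n$ has variation at most $2\int_0^tb_{j\vee n_0}^{-1}|dM_j|\le4/H$. So (5), (8) and (9) give $\|\sup|\ell_n|\|_r\le c_rH^{-1/2}$.

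Put $F=\sup|\rho_n-1-\ell_n|$. It suffices to prove

$$\mathrm EF\le cH^{-3/4}.\tag{16}$$

Indeed, we then have $\|F\|_3\le\|F\|_1^{1/6}\|F\|_5^{5/6}\le cL(H)H^{-13/24}$. By Hölder's inequality, the group contributes at most $cL(H)H^{13/25-13/24}$ to $\|\Gamma\|_{5/2}$. This is summable over dyadic $H$.

The event $\sup|\rho_n-1|>1/2$ has probability at most $c/H$. By the Cauchy–Schwarz inequality it contributes at most $cL(H)/H$ to $\mathrm EF$. Off this event, $|\rho_n-1-\log\rho_n|\le(\rho_n-1)^2$. It remains to bound

$$\log\rho_n-\ell_n=\{\log w_n(t)-A_n(t)\}-\int_0^t\frac{2\,ds}{R_n+2}+\int_0^t\frac{(R_n-\mu_n)^2}{(R_n+2)b_n^2}\,d\bar M_n-\int_0^t\frac{R_n-\mu_n}{b_n^2}\,d\bar M_n.$$

The first two terms have expected supremum at most $c/H$, by (13), (11) and (6). The third is bounded by

$$\sum_j\int_0^t\Theta_1^2\Theta_2\,b_{j\vee n_0}^{-3/2}\,|dM_j|.$$

Its mean is at most $c/H$, by the conditional form of (11) and by (9).

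The last integral equals $\sum_{i,j\le n}\int_0^t\xi_ib_n^{-2}dM_j$, where $\xi_i(s)=\mathbf 1\{y_i\ge s\}(\mathbf 1\{C_i^*\ge s\}-e^{-s})$. Its diagonal part has expected supremum at most $c/H$ by (9). The same is true when the $\xi_i$ are replaced by independent copies $\xi_i'$. By (10), applied with the maximum norm in $n$, it is enough to bound $\mathrm E\sup|\sum_j\Phi_j(n)|$, where

$$\Phi_j(n)=\mathbf 1\{j\le n\}\int_0^t\theta_n\,dM_j,\qquad\theta_n=(R_n'-\mu_n)/b_n^2.$$

Primes refer to the independent copy. Given that copy, the $\Phi_j$ are independent and centered.

Put $k=j\vee n_0$. For $n\ge k$ we have $|\theta_n|\le\Theta_1'b_k^{-5/4}$. So (8), (9) and (11) give $\sum\mathrm ES_j^2\le cH^{-2}$. Furthermore,

$$\sum_{n>k}|\theta_n-\theta_{n-1}|\le\sum_{n>k}\frac{|\xi_n'|}{b_n^2}+\Theta_1'\sum_{n>k}b_{n-1}^{3/4}(b_{n-1}^{-2}-b_n^{-2}).$$

The first sum on the right has mean at most $2/b_k$ and variance at most $b_k^{-3}$. The second term is at most $c\Theta_1'b_k^{-5/4}$. The left side therefore has $L^2$ norm at most $c/b_k$. By (8) and (9), $\sum\mathrm EV_j^2\le c/H$.

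Finally, (4) and the Cauchy–Schwarz inequality give

$$\mathrm E\sup\Big|\sum_j\Phi_j(n)\Big|\le c\Big(\sum\mathrm ES_j^2\Big)^{1/4}\Big(\sum\mathrm EV_j^2\Big)^{1/4}\le cH^{-3/4}.$$

This proves (16). ∎

**Proof of Lemma 3.6.** Let $n_i$ be the first $n\ge i$ with $\mu_n(y_i)-e^{-y_i}\ge1$. Indices $i$ with $y_i=\infty$ or $n_i>N$ contribute nothing and are omitted from the sums over $i$. We have

$$\ell_{i,n}=\sum_{j\ne i}\mathbf 1\{n\ge n_i\vee j\}\int_0^{y_i}\frac{dM_j(s)}{\mu_n(s)+2-e^{-s}}.$$

By (10), we may replace the $a_i$ by independent copies $a_i'$. Given these, the contributions of the different $j$ are independent and centered. The $j$th has variation in $n$ at most $2B_j$, where

$$B_j=\sum_i|a_i'|\kappa_{ij},\qquad\kappa_{ij}=\int_0^{y_i}\frac{|dM_j|}{\mu_{n_i\vee j}}.$$

With $D=\sum_jB_j^2$, inequality (4) gives

$$\mathrm E\varphi(U)\le c\,\mathrm E\varphi(c|\zeta|\sqrt D).\tag{17}$$

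For $r\in\{2,4\}$, use (8), Rosenthal's inequality for nonnegative variables, and $\mathrm E|a_i|=|f_i|$. They give

$$\sum_j\mathrm EB_j^r\le c\int_0^\infty e^{-s}\sum_{j:y_j\ge s}\bigg[\Big(\sum_{i:y_i\ge s}\frac{|f_i|}{\mu_{i\vee j}(s)}\Big)^r+\sum_{i:y_i\ge s}\frac{\mathrm E|a_i|^r}{\mu_{n_i\vee j}(s)^r}\bigg]ds.$$

The second part is at most $cs_r$, by (9) with $q=0$, $H=1$ and $n_0=n_i$.

For the first part, fix $s$ and renumber the indices with $y_j\ge s$ consecutively. Then $\mu_{i\vee j}(s)$ becomes $e^{-s}\max(i,j)$. By Hardy's inequality and its dual, the matrix $1/\max(i,j)$ is bounded on $\ell^r$. So the first part is at most

$$c\sum_i|f_i|^r\int_0^{y_i}e^{(r-1)s}ds\le cs_r.$$

We have proved

$$\sum_j\mathrm EB_j^r\le cs_r,\qquad r\in\{2,4\}.\tag{18}$$

With (17), this gives $\mathrm EU^2\le cs_2$.

For the tail bound, put $\Sigma_{ik}=\sum_j\mathrm E\kappa_{ij}\kappa_{kj}$. This matrix is positive semidefinite, and $0\le\Sigma_{ik}\le c$ by (8) and (9). Since the $f_i$ in (18) are arbitrary, Jensen's inequality gives

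$$\sum_{i,k}\Sigma_{ik}u_iu_k\le c\sum_iu_i^2e^{y_i},\qquad u_i\ge0.\tag{19}$$

Put $\bar a_i=|a_i'|-|f_i|$. Because $\mathrm E[D\mid a']=\sum\Sigma_{ik}|a_i'||a_k'|$,

$$D\le D^*:=D-\mathrm E[D\mid a']+cs_2+2\sum_{i,k}\Sigma_{ik}\bar a_i\bar a_k.$$

Here $\mathrm ED^*\le c_2v$ for an absolute constant $c_2$. The variance of $D-\mathrm E[D\mid a']$ is at most $cs_4$ by (18). The diagonal part of the quadratic form also has variance at most $cs_4$. By (19), its off-diagonal part has variance at most

$$c\sum_{i,k}\Sigma_{ik}\,\mathrm Ea_i^2\,\mathrm Ea_k^2\le c\sum_i(\mathrm Ea_i^2)^2e^{y_i}\le cs_4.$$

Thus $\operatorname{Var}D^*\le cs_4$. On $\{D^*>2c_2v\}$ we have $D^*\le2(D^*-\mathrm ED^*)$, so

$$\mathrm E[\sqrt D;\,D>2c_2v]\le cs_4v^{-3/2}.$$

In (17), take $\varphi(u)=(u-z)_+$, with $z$ a large absolute multiple of $\sqrt{xv}$. Splitting according to whether $D\le2c_2v$ gives

$$z\,\mathrm P(U>2z)\le c\sqrt v\,e^{-x}+cs_4v^{-3/2}.\qquad∎$$

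**Proof of Theorem 3.2.** Condition on $\mathcal Z$ and put $a_i=\widetilde W_if_i$. By (2) and Lemma 3.5,

$$\sum_{i\le n}(W_{i,n}-1)f_i=\sum_{i\le n}(\widetilde W_i-1)f_i+\sum_{i\le n}a_i\ell_{i,n}+\mathcal R_n,\qquad|\mathcal R_n|\le\sum_{i\le n}\frac{|a_i|\Gamma_i}{R_{i,n}^{13/25}}.\tag{20}$$

Here $\Gamma_i$ is independent of $a_i$, and $\|\Gamma_i\|_{5/2}\le c$. Doob's inequality controls the first sum, and Lemma 3.6 controls the second. By (1) and the Cauchy–Schwarz inequality, $\max_{n\le N}\mathcal R_n^2\le c\sum_{i\le N}a_i^2\Gamma_i^2$. Taking expectations completes the proof. ∎

**Proof of Theorem 3.7.** Write $f_i=f(Z_i)$ and $a_i=\widetilde W_if_i$. We first prove a bound that holds for any $\nu\ge1$ with $m_\nu(f)<\infty$. Suppose that $\beta>\nu$, $\lambda>1-1/\beta$, and that variables $\Gamma_i\ge0$ satisfy $\mathrm E[\Gamma_i^\beta\mid a_i]\le c$. Then, almost surely,

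$$\sum_{i\le n}|a_i|\Gamma_iR_{i,n}^{-\lambda}\le c\Big(\sum_{i\le n}|a_i\Gamma_i|^\beta\Big)^{1/\beta}=o(n^{1/\nu}).\tag{21}$$

The inequality follows from Hölder's inequality and (1). For the limit, Jensen's inequality gives

$$\sum_i\mathrm E\min(1,|a_i\Gamma_i|^\beta i^{-\beta/\nu})\le\sum_i\mathrm E\min(1,c|a_1|^\beta i^{-\beta/\nu})\le c\,m_\nu(f).$$

So $\sum_i|a_i\Gamma_i|^\beta i^{-\beta/\nu}$ is finite almost surely, and Kronecker's lemma applies.

For (i), choose $\nu<\beta<2$ and $1-1/\beta<\lambda<1/2$. Theorem 3.1 gives

$$|W_{i,n}-\widetilde W_i|\,|f_i|\le c|a_i|(1+\gamma_i)R_{i,n}^{-\lambda}.$$

Now apply (21) with $\Gamma_i=1+\gamma_i$.

For (ii), it remains to show that $\eta_i=(\widetilde W_i-1)f_i$ has partial sums $o(n^{1/\nu})$. This sequence is stationary. Given $\mathcal Z$, its terms are independent and centered.

If $\nu=1$, its averages converge almost surely by Birkhoff's theorem. The limit is zero by orthogonality when $f/p$ is bounded. It is zero in general by approximation, since $\mathrm E|\eta_1|\le2\mathrm E|f_1|$.

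If $1<\nu<2$, then

$$\sum_i\mathrm E\min(\eta_i^2i^{-2/\nu},|\eta_i|i^{-1/\nu})\le c\,m_\nu(f).$$

The three series theorem, applied given $\mathcal Z$, shows that $\sum\eta_ii^{-1/\nu}$ converges. Kronecker's lemma gives the rate.

The last assertion follows from Birkhoff's theorem for $P_nf$. ∎

**Proof of Theorem 3.8.** Put $v_n=\sqrt{nL(n)}$. The sequence $(Z_i,C_i^*)$ is ergodic, being the product of an ergodic and an i.i.d. sequence. We use the theorem of Stout (1970): for stationary ergodic martingale differences with finite variance $\sigma^2$, the partial sums divided by $\sqrt{2n\log\log n}$ have upper limit $\sigma$ almost surely.

*Step 1: an upper bound.* We show that, almost surely,

$$\limsup_n v_n^{-1}\Big|\sum_{i\le n}(W_{i,n}-1)f_i\Big|\le c\sqrt{m_2(f)},\tag{22}$$

with $c$ absolute. We may assume $m_2(f)>0$. In (20), Stout's theorem handles the first sum. The remainder is $o(\sqrt n)$, by (21) with $\nu=2$, $\lambda=13/25$ and $\beta=2.05$.

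For the second sum, let $N$ run through the powers of two. Apply Lemma 3.6 given $\mathcal Z$, with coefficients $f_i\mathbf 1\{|f_i|\le p(Y_i)\sqrt N\}$, $v=2Nm_2(f)$ and $x=2L(N)$. The ergodic theorem gives $s_2\le v$ eventually. Also

$$\mathrm E\sum_N\frac{s_4}{N^2}=\sum_N\frac{\mathrm E[a_1^4;\,a_1^2\le N]}N\le2m_2(f).$$

The conditional tail probabilities are thus almost surely summable, and $U\le c\,v_N\sqrt{m_2(f)}$ eventually.

Since $\mathrm Ea_1^2<\infty$, we have $\max_{i\le N}|a_i|=o(\sqrt N)$ almost surely. So the truncation eventually changes none of the $a_i$. This proves (22).

*Step 2: truncated integrands.* Suppose that $f$ is bounded and that $f_i=0$ when $y_i>t$, where $t<\infty$ and $\mathrm P(y_1\ge t)>0$. Put $\bar f(s)=\mathrm E[f_1\mid y_1\ge s]$, taken as zero if the condition has probability zero. The ergodic theorem and the usual Glivenko–Cantelli argument give, uniformly on $[0,t]$,

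$$\frac{R_n(s)}n\to e^{-s}\mathrm P(y_1\ge s),\qquad\chi_n(s):=\frac{\sum_{i\le n}a_i\mathbf 1\{y_i\ge s\}}{R_n(s)}\to\chi(s):=e^s\bar f(s).$$

The total variations of $n/R_n$, $\chi_n$ and $\chi$ on $[0,t]$ are eventually bounded.

On an interval $[u,u+\varepsilon]$ with $\varepsilon\le1$, the variation of $M_j$ is at most $2$, and its conditional second moment is at most $4\varepsilon$. Apply (5) given $\mathcal Z$, along dyadic $N$, with $q=2L(N)$. The Borel–Cantelli lemma gives

$$\limsup_n v_n^{-1}\sup_{u\le s\le u+\varepsilon}|\bar M_n(s)-\bar M_n(u)|\le c\sqrt\varepsilon.\tag{23}$$

In particular, $\sup_{s\le t}|\bar M_n(s)|=O(v_n)$.

Uniformly over uncensored $i\le n$ with $y_i\le t$,

$$\log\rho_{i,n}=\int_0^{y_i}\log\frac{R_n}{R_n-1}\,d\bar\Pi_n-y_i=\int_0^{y_i}\frac{d\bar M_n}{R_n}+O(1/n).$$

Integration by parts shows that this is $O(v_n/n)$. Expanding the exponential yields

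$$\sum_{i\le n}a_i(\rho_{i,n}-1)=\int_0^t\chi_n\,d\bar M_n+O(L(n)).$$

Approximate $\bar M_n$ by its step interpolation on a fixed grid of mesh $\varepsilon$. The integral of $\chi_n-\chi$ against the interpolation is $o(v_n)$, by uniform convergence. Its integral against the interpolation error is $O(\sqrt\varepsilon\,v_n)$, by (23) and integration by parts. Letting $\varepsilon\to0$ allows us to replace $\chi_n$ by $\chi$.

Since $\int e^sdM_j=1-\widetilde W_j$, we obtain

$$\sum_{i\le n}(W_{i,n}-1)f_i=\sum_{j\le n}\int_0^\infty e^s\{\bar f(s)-f_j\}\,dM_j(s)+o(v_n).$$

This is the censoring term familiar from the independent case (Robins and Rotnitzky, 1992). The summands are stationary ergodic martingale differences, with variance

$$\int_0^\infty\mathrm P(y_1\ge s)\operatorname{Var}(f_1\mid y_1\ge s)\,e^s\,ds.\tag{24}$$

The substitution $u=Q(s)$ identifies (24) with $\sigma^2(f)$. Stout's theorem proves the result for such $f$.

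*Step 3: approximation.* Choose finite nondecreasing $t_k$ with $\mathrm P(y_1\ge t_k)>0$ and $\mathrm P(t_k<y_1<\infty)\to0$. Put $f^{(k)}=f\,\mathbf 1\{|f|\le k,\ p(y)\ge e^{-t_k}\}$. Then $m_2(f-f^{(k)})\to0$.

By (24), $\sigma$ is a seminorm with $\sigma^2\le m_2$, so $\sigma(f^{(k)})\to\sigma(f)$. Apply Step 2 to $f^{(k)}$ and (22) to $f-f^{(k)}$, and let $k\to\infty$. ∎

**Proof of Theorem 3.9.** Fix $l\in\{1,2\}$. Put $a_i=\widetilde W_iY_i^{-l}$ and $K_{i,n}=K(d(x,X_i)/h_n)$. For large dyadic $N$, let

$$k_N=N\phi_x(h_N),\qquad L_N=L(2N),\qquad J_N=\{i\le2N:d(x,X_i)<h_N\}.$$

For $N\le n<2N$, both $n\phi_x(h_n)$ and $n\mathrm EK_{1,n}$ are of order $k_N$, by (H3) and (H4). All bounds below are uniform over these $n$.

*True weights.* Put $\omega_N=\sqrt{k_N/L_N}$. By (H5),

$$\mathrm P\Big(\max_{i\in J_N}a_i>\omega_N\Big)\le c\,k_N^{1-\nu/2}L_N^{\nu/2}.$$

This is summable, since $\nu>4$ and $k_N$ is at least of order $\log N$. Truncation at $\omega_N$ changes the mean of $\sum_{i\le n}K_{i,n}a_i$ by at most $ck_N/\omega_N$.

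Apply (5) to the functions $n\mapsto K_{i,n}a_i\mathbf 1\{a_i\le\omega_N\}$, with $v=ck_N$, $\omega=c\omega_N$ and $q=2L_N$. The Borel–Cantelli lemma gives, almost surely,

$$\sum_{i\le n}\{K_{i,n}a_i-\mathrm E(K_{i,n}a_i)\}=O(\sqrt{k_NL_N}).\tag{25}$$

*Estimated weights.* Put $\gamma_i'=\gamma_i\mathbf 1\{\gamma_i>4L_N\}$. By Theorem 3.1, estimating the weights changes the kernel sum by at most

$$c\sum_{i\in J_N,\ i\le n}a_i\left(\frac{\sqrt{L_N}+\gamma_i'}{\sqrt{R_{i,n}}}+\frac{L_N}{R_{i,n}}\right).\tag{26}$$

Choose $2<\beta<\nu/2$. Rosenthal's inequality of order $\nu/\beta$ gives $\sum_{J_N}(1+a_i)^\beta\le ck_N$, outside an event of probability $ck_N^{-\nu/(2\beta)}$. Markov's inequality gives $\sum_{J_N}(a_i\gamma_i')^\beta\le k_N$, outside an event of probability $ce^{-2L_N}$. Both probabilities are summable.

In particular, $|J_N|=O(k_N)$ almost surely. By Hölder's inequality and (1), the sum (26) is eventually at most

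$$c\,k_N^{1/\beta}\big(\sqrt{L_N}\,k_N^{1/2-1/\beta}+L_N\big)=O(\sqrt{k_NL_N}).\tag{27}$$

Finally, (H1) and (H2) give $\mathrm E(K_{1,n}a_1)/\mathrm EK_{1,n}=g_l(x)+O(h_n^\alpha)$. Divide (25) and (27) by $n\mathrm EK_{1,n}$. Taking the ratio of the cases $l=1$ and $l=2$, and using $g_2(x)>0$, completes the proof. ∎
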